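# Information Stickiness and Rule Stickiness: Short Proofs from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee and Hu study Wald's discounted testing problem for a decision-maker restricted to a finite automaton. We give short, self-contained proofs of their two main results, for two states of nature and two signals. First, if one signal reveals one state and the prior weakly favours the action for the other, a binding memory constraint is optimally met by randomizing equally at every memory state. We find the probability in closed form. Second, if the log likelihood-ratios are in rational proportion and the Bayesian rule has no ties, that rule stays optimal under any memory bound $K$ that accommodates it, when the signal probabilities are perturbed by a small multiple of $1/K$. Both results follow from one elementary inequality for hitting times. A pigeonhole argument covers their result on discount factors at which ties occur.

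JEL classification: D81, D83.

Key words: Bounded memory, finite automata, sequential analysis, hitting times.

## 1 Introduction

A decision-maker with little memory cannot usually keep track of a Bayesian posterior. Identifying her best substitute is hard, because she may connect her memory states in any pattern and randomize at every transition. The resulting optimization problem is not concave, and the usual recursion on beliefs does not solve it.

Chatterjee and Hu (2021, henceforth CH) solve this problem in two classes of environments within Wald's (1947) model. They find that the best rule sometimes disregards an informative signal, which they call *information stickiness*. They also find that it can disregard a small change in the environment, which they call *rule stickiness*. Their proofs attach a belief to each memory state, derive consistency conditions on these beliefs, and use the conditions to eliminate competing automata.

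We show that no such beliefs are needed. In each environment, the performance of an arbitrary automaton is controlled by one random date, which is a hitting time of a finite Markov chain. A single inequality for such dates bounds all automata at once.

### Main results

The inequality (Lemma 3.1) compares the expected discount on a hitting time under two discount factors. To prove it, we plot the two expectations for each starting state and walk along the lower boundary of the convex hull of the points. Each edge gives one inequality, and Jensen's inequality combines them.

Our first result reproves CH's Theorem 4.1. One signal reveals the low state, and the prior weakly favours the high action. The relevant date is the one at which the automaton acts if the revealing signal never comes. When memory binds, the equality case of the lemma shows that the optimum is unique: it is a ladder with the same holding probability on every rung.

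Our second result reproves CH's Theorems 5.1 and 5.2. The log likelihood-ratios are in rational proportion and the prior calls for sampling, so the Bayesian rule is a finite counter. The relevant date is the first at which a rival automaton disagrees with the counter. If the Bayesian rule has no ties and the signals are perturbed slightly, an early disagreement costs a fixed amount. The lemma shows that an automaton with $K$ states cannot disagree late without also risking disagreement early. The counter therefore survives perturbations of order $1/K$, a rate that CH's theorems do not give. It also survives a small change in the discount factor, even at a tie, provided there is no spare memory and the counter is as wide as CH require.

### Methodological contributions and related literature

The model and the stickiness theorems are due to CH. Their proofs, the only earlier ones we know, build on the multi-self consistency of Piccione and Rubinstein (1997) and Wilson (2014). They also use an induction over ranked states, a supermodularity theorem, and the Myhill–Nerode theorem (Nerode, 1958). We invoke none of these, and none of CH's results.[^1] Our only outside tools are Jensen's inequality, the law of large numbers, and the Bellman equation.

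Several of the ideas have precedents. Hellman and Cover (1970) already bound the performance of all automata through an inequality on Markov chains. Lemma 3.1 is a discrete-time member of a known family of results: among hitting times with a given number of states, the ladder is the least variable (Aldous and Shepp, 1987; O'Cinneide, 1991a; see Telek, 2000, for discrete time). The continuous-time analogue of its last part follows from the "steepest increase" property (O'Cinneide, 1999; Yao, 2002). Polygons attached to the states appear in O'Cinneide (1991b), and implicitly in CH's ranking of continuation values.

Comparing two rules at their first disagreement is a standard device, and our Lemma 5.1 is a counting argument in the Myhill–Nerode spirit. Our contribution is the reduction of both stickiness results to one inequality, together with a direct proof of that inequality.

[^1]: Comparisons and numbering refer to the version of May 18, 2021; we have not examined the text published in 2023. Our route also avoids two difficulties in the 2021 proofs. Step (b) for their Theorem 4.1 treats the low-state payoff as supermodular in the holding probabilities, but its cross derivatives are negative. The proof of their Theorem 5.1 uses continuity of beliefs, which are undefined at the unreached states that spare memory permits.

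## 2 The model

The state of nature is $\theta\in\{H,L\}$, and $\pi_0\in(0,1)$ is the prior probability of $H$. At each date $t=0,1,\dots$, the decision-maker takes $a^H$, takes $a^L$, or continues. Taking $a^\theta$ at date $t$ ends the problem and pays $\delta^t u^\theta$ in state $\theta$ and zero in the other state. Here $\delta\in(0,1)$ and $u^H,u^L>0$. Never acting pays zero. Put $\bar u=\max\{u^H,u^L\}$.

If she continues, she sees a signal $x\in\{h,\ell\}$ at the next date. Given $\theta$, signals are independent, with probabilities $\mu^\theta_x$ such that $\mu^H_h>\mu^L_h$. Signal $x$ adds $r_x=\ln(\mu^H_x/\mu^L_x)$ to the log-odds $r_\pi=\ln[\pi/(1-\pi)]$ of the belief $\pi$.

Let $V^*(\pi)$ be the supremum of the payoffs of all rules at belief $\pi$. Let $C(\pi)$ be the supremum over rules that begin by continuing. The Bellman equation is

$$V^*(\pi)=\max\{\pi u^H,\ (1-\pi)u^L,\ C(\pi)\},\qquad C(\pi)=\delta\,\mathbb E[V^*(\pi')], \tag{1}$$

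where $\pi'$ is the next posterior. A rule that always makes a maximizing decision in (1) attains $V^*$ (Blackwell, 1965). The following threshold structure is classical, and is needed only in Section 5.

**Lemma 2.1.** *There are $\underline\pi,\bar\pi\in(0,1)$ such that $C(\pi)-\pi u^H$ has the sign of $\bar\pi-\pi$, and $C(\pi)-(1-\pi)u^L$ has the sign of $\pi-\underline\pi$. The thresholds are continuous and strictly monotone in $\delta$, with $\bar\pi\uparrow1$ and $\underline\pi\downarrow0$ as $\delta\uparrow1$. If $\underline\pi<\bar\pi$, then $a^H$ is optimal exactly on $[\bar\pi,1]$, $a^L$ exactly on $[0,\underline\pi]$, and continuing exactly on $[\underline\pi,\bar\pi]$.*

## 3 Finite automata and hitting times

A *stochastic finite-state automaton* (SFSA) $M$ has finitely many *updating states*, two *action states* $q_H$ and $q_L$, and an initial state. At $q_\theta$ it takes $a^\theta$. At an updating state $q$ it continues, and after signal $x$ it moves to $q'$ with probability $\tau(q,x;q')$. The memory constraint allows at most $K$ updating states.

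Write $W(M)$ for the expected payoff, and $V_q(\theta)$ for the payoff from state $q$ given $\theta$. At updating states,

$$V_q(\theta)=\delta\sum_{x,q'}\mu^\theta_x\,\tau(q,x;q')\,V_{q'}(\theta). \tag{2}$$

Since $\delta<1$, this linear system has a unique solution, which is continuous in $(\tau,\delta)$. For a belief $\pi$, put $V_q(\pi)=\pi V_q(H)+(1-\pi)V_q(L)$.

Now consider a finite Markov chain with a fixed initial state and a distinguished *target* state. Let $T\in\{0,1,\dots,\infty\}$ be the first date at which it is at the target. Fix $0<w<z<1$, with the convention $z^\infty=w^\infty=0$, and define

$$\rho=\frac{1/w-1}{1/z-1}>1,\qquad g(s)=1+\rho(s-1).$$

The *$\alpha$-ladder of length $n$* is the chain on $q_1,\dots,q_{n+1}$ that starts at $q_1$ and has target $q_{n+1}$. From $q_i$, $i\le n$, it stays put with probability $\alpha<1$ and otherwise moves to $q_{i+1}$. Define $s$ by

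$$\alpha+(1-\alpha)s=1/z. \tag{3}$$

Because $g$ is affine with $g(1)=1$ and $g(1/z)=1/w$, we also have $\alpha+(1-\alpha)g(s)=1/w$. The time $G$ spent on one rung thus satisfies $\mathbb Ez^G=(1-\alpha)/(1/z-\alpha)=1/s$, and likewise $\mathbb Ew^G=1/g(s)$. Hence, for the ladder,

$$\mathbb Ez^T=s^{-n},\qquad \mathbb Ew^T=g(s)^{-n}. \tag{4}$$

These expressions turn out to bound every chain of the same size.

**Lemma 3.1.** *Suppose the chain has at most $n\ge1$ states besides the target. For $A,B>0$, let $\Phi(s)=As^{-n}-Bg(s)^{-n}$.*

1. *$A\,\mathbb Ez^T-B\,\mathbb Ew^T\le\sup_{s\ge1}\Phi(s)$.*
2. *Suppose the supremum is positive and is attained only at $s^*>1$. If equality holds in part 1, then, up to relabelling, the chain is the $\alpha$-ladder of length $n$, with $\alpha$ given by (3) at $s=s^*$.*
3. *$\mathbb Ez^T\le\rho^n\,\mathbb Ew^T$.*

Parts 1 and 2 yield information stickiness. Part 3 yields rule stickiness.

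## 4 Model of breakthroughs and information stickiness

In this section $\mu^H_h=1$ and $\mu^L_\ell=\mu\in(0,1)$, so that $\ell$ reveals $L$. As in CH's theorem, the prior weakly favours $a^H$: we assume $\pi_0u^H\ge(1-\pi_0)u^L$. For $t\ge0$, define

$$R_t=\frac{(1-\pi_0)u^L}{\pi_0u^H}\cdot\frac{\delta\mu(1-\mu)^t}{1-\delta}.$$

This is the ratio of the benefit to the cost of one more observation after $t$ signals $h$. It decreases in $t$, and increases from $0$ to $\infty$ in $\delta$. Let $\delta^b_K$ be the discount factor at which $R_K=1$. This is CH's threshold; see their inequality (40).

### Constrained optimal rule

Let $M^{b,K}(\alpha)$ be the automaton that goes to $q_L$ after every $\ell$, and whose moves after $h$ form the $\alpha$-ladder of length $K$ with target $q_H$.

**Theorem 4.1.** *Under the assumptions of this section, let $K\ge1$.*

1. *If $\delta\le\delta^b_K$, a deterministic automaton with at most $K$ updating states attains the unconstrained optimum.*
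2. *If $\delta>\delta^b_K$, then, up to relabelling, the only optimal SFSA with at most $K$ updating states is $M^{b,K}(\alpha)$, where*

$$\alpha=\frac{\lambda-1}{\delta(\lambda-1+\mu)}\in(0,1),\qquad \lambda=R_K^{1/(K+1)}. \tag{5}$$

Thus every memory state ignores the signal $h$ with the same positive probability. For example, take $u^H=u^L$, $\pi_0=\mu=1/2$, $\delta=0.9$ and $K=1$. Then $R_1=9/4$ and $\alpha=5/9$.

Lemma 3.1 applies because a run of $h$-signals is discounted at two rates. Under $H$ the factor per period is $\delta$. Under $L$ it is $\delta(1-\mu)$, since the run may be interrupted.

## 5 Rule stickiness and counting rules

Now let all signal probabilities be positive. We start from a *benchmark* in which

$$r_h=m_hr_c,\qquad r_\ell=-m_\ell r_c,$$

for some $r_c>0$ and coprime positive integers $m_h,m_\ell$. We assume $\underline\pi<\pi_0<\bar\pi$. This is implicit in CH's theorems, whose automata start in an updating state.

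### The unconstrained case

Benchmark posteriors lie on a grid $(p_i)_{i\in\mathbb Z}$ whose log-odds increase in steps of $r_c$. Index the grid so that

$$p_0\le\underline\pi<p_1\le p_{N-1}<\bar\pi\le p_N,$$

and let $k$ be the index with $p_k=\pi_0$. We say there is a *tie* if $p_0=\underline\pi$ or $p_N=\bar\pi$.

The *counter* $M^*$ starts at $i=k$, adds $m_h$ after $h$, and subtracts $m_\ell$ after $\ell$. Its state $q(i)$ is a distinct updating state for each $i=1,\dots,N-1$. It is $q_H$ for $i\ge N$ and $q_L$ for $i\le0$. Up to and including the date at which it acts, the count lies in the finite set

$$I=\{1-m_\ell,\dots,N-1+m_h\}.$$

By Lemma 2.1, the counter is unconstrained optimal in the benchmark: $V_{q(i)}(p_i)=V^*(p_i)$ for all $i$. It has no rival of its own size, even at a tie.

**Lemma 5.1.** *Suppose $N>m_h+m_\ell$. If an SFSA with $N-1$ updating states attains $V^*(\pi_0)$ in the benchmark, it is $M^*$ up to relabelling. Moreover, for each $i$, $q(i)$ is its only state $q$ with $V_q(p_i)=V^*(p_i)$.*

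### Constrained optimal rule

**Theorem 5.1.** *Fix a benchmark as above, with its counter $M^*$.*

1. *Suppose there is no tie. There is $\kappa>0$ such that, for every $K\ge N-1$, $M^*$ is optimal among SFSA with at most $K$ updating states whenever $\mu^H_h$ and $\mu^L_\ell$ are each within $\kappa/K$ of their benchmark values.*
2. *Suppose $N>m_h+m_\ell$ and $K=N-1$, with ties allowed. Keep the benchmark signals. Then $M^*$ is optimal among SFSA with at most $K$ updating states for all discount factors in a neighbourhood of the benchmark one.*

*In both cases every optimal SFSA almost surely makes the same decisions as $M^*$. If $K=N-1\ge m_h+m_\ell$, it is $M^*$ up to relabelling.*

This contains CH's Theorems 5.1 and 5.2. By Lemma 2.1, $k$ and $N-k$ are nondecreasing step functions of $\delta$, and ties occur exactly at the right ends of their steps. So the discount factors that give a particular $N$ form an interval $(\underline\delta_N,\bar\delta_N]$. On this interval $M^*$ does not change and is unconstrained optimal, and there is no tie in its interior.

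Part 1, applied in the interior, gives part (1) of both CH theorems. Part 2, applied at $\bar\delta_N$, extends optimality to $(\underline\delta_N,\bar\delta_N+\epsilon)$ for some $\epsilon>0$, which is their part (2). The condition $N>m_h+m_\ell$ holds in both of their theorems. In the symmetric case $m_h=m_\ell=1$ they require $N\ge3$, and in the general case they require $r_{\bar\pi}-r_{\underline\pi}>r_h-r_\ell$.

Both parts rest on one identity. Run an arbitrary SFSA $M$ alongside $M^*$ on the same signals. Let $T$ be the first date at which they make different decisions among $a^H$, $a^L$ and continuing, with $T=\infty$ if there is none. On $\{T=\infty\}$ their payoffs agree.

On $\{T<\infty\}$ neither has acted before $T$. Let $q^*$ and $q$ be the states of $M^*$ and $M$ at that date, and let $\pi_T$ be the true posterior. The automaton's randomization reveals nothing further about $\theta$. Conditioning on the history up to $T$ therefore gives, in any environment,

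$$W(M^*)-W(M)=\mathbb E[\delta^T\Delta;\ T<\infty],\qquad \Delta=V_{q^*}(\pi_T)-V_q(\pi_T), \tag{6}$$

where each value is computed in its own automaton.

## 6 Concluding remarks

The two kinds of stickiness have a common source: a chain with few states has limited control over when it reaches a target. In the model of breakthroughs the decision-maker wants to time her action precisely, and a ladder is the best clock available. Near a counting environment without ties, she could gain only by departing from the counter after a long history. A small automaton cannot do so without sometimes departing too soon.

We have kept CH's restriction on the prior in Section 4. Their auxiliary results, on generic non-implementability and on the limit $\delta\to1$, are neither used nor reproved here.

## References

[1] Aldous, D. and L. Shepp (1987). "The Least Variable Phase Type Distribution is Erlang." *Stochastic Models*, 3, 467–473.

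[2] Blackwell, D. (1965). "Discounted Dynamic Programming." *Annals of Mathematical Statistics*, 36, 226–235.

[3] Chatterjee, K. and T.-W. Hu (2021). "Learning with Limited Memory: Bayesianism vs Heuristics." Working paper, May 18. Published in *Journal of Economic Theory* (2023), article 105642.

[4] Hellman, M. E. and T. M. Cover (1970). "Learning with Finite Memory." *Annals of Mathematical Statistics*, 41, 765–782.

[5] Nerode, A. (1958). "Linear Automaton Transformations." *Proceedings of the AMS*, 9, 541–544.

[6] O'Cinneide, C. A. (1991a). "Phase-Type Distributions and Majorization." *Annals of Applied Probability*, 1, 219–227.

[7] O'Cinneide, C. A. (1991b). "Phase-Type Distributions and Invariant Polytopes." *Advances in Applied Probability*, 23, 515–535.

[8] O'Cinneide, C. A. (1999). "Phase-Type Distributions: Open Problems and a Few Properties." *Stochastic Models*, 15, 731–757.

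[9] Piccione, M. and A. Rubinstein (1997). "On the Interpretation of Decision Problems with Imperfect Recall." *Games and Economic Behavior*, 20, 3–24.

[10] Telek, M. (2000). "The Minimal Coefficient of Variation of Discrete Phase Type Distributions." In *Advances in Algorithmic Methods for Stochastic Models*, Notable Publications.

[11] Wald, A. (1947). *Sequential Analysis*. Wiley, New York.

[12] Wilson, A. (2014). "Bounded Memory and Biases in Information Processing." *Econometrica*, 82, 2257–2294.

[13] Yao, R. (2002). "A Proof of the Steepest Increase Conjecture of a Phase-Type Density." *Stochastic Models*, 18, 1–6.

## Appendix: Proofs

### Proof of Lemma 2.1

The function $C$ is a supremum of affine functions with bounded slopes, so it is convex and continuous. Also $C(0)=\delta u^L$ and $C(1)=\delta u^H$. Thus $C(\pi)-\pi u^H$ is convex, positive at $0$ and negative at $1$, and has a single zero $\bar\pi$. The argument for $\underline\pi$ is symmetric.

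If $\underline\pi<\bar\pi$, then $\bar\pi u^H=C(\bar\pi)>(1-\bar\pi)u^L$. So $a^H$ beats $a^L$ on $[\bar\pi,1]$, and symmetrically $a^L$ beats $a^H$ on $[0,\underline\pi]$. This gives the optimal decisions.

Every rule's payoff is a power series in $\delta$ with coefficients in $[0,\bar u]$. Hence $C(\pi)$ is continuous in $\delta$. It is strictly increasing, because $C(\pi)/\delta$ is positive and nondecreasing. By the law of large numbers it tends to $\pi u^H+(1-\pi)u^L$ as $\delta\to1$. The sign characterizations then give the stated properties of the thresholds. □

### Proof of Lemma 3.1

**(1)** To each state $q$ attach the point $(X,Y)=(\mathbb E_qz^T,\mathbb E_qw^T)$, computed with $q$ as the initial state. The target has the point $(1,1)$, and every other state has $X\le z$. Conditioning on the first step shows that, for a state other than the target,

$$(X/z,\ Y/w)\ \text{ is the expected point of the next state.} \tag{7}$$

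Since $\Phi(s)\to0$ as $s\to\infty$, we may assume that the left side of the inequality is positive. The function $AX-BY$ attains its maximum over the convex hull of the points at a vertex $(X_1,Y_1)$ of the lower boundary. The maximum is positive, so $X_1>0$.

List the vertices of the lower boundary from this one rightwards, as $(X_1,Y_1),\dots,(X_{m+1},Y_{m+1})=(1,1)$. Each is the point of some state, so $m\le n$. Each $Y_i$ is positive because $X_i$ is.

Fix $i\le m$. The whole hull lies on or above the line through vertices $i$ and $i+1$. By (7), so does $(X_i/z,Y_i/w)$. That is,

$$Y_i\Big(\frac1w-1\Big)\ \ge\ \frac{Y_{i+1}-Y_i}{X_{i+1}-X_i}\,X_i\Big(\frac1z-1\Big).$$

With $s_i=X_{i+1}/X_i>1$, this rearranges to

$$Y_{i+1}/Y_i\le g(s_i). \tag{8}$$

Put $s_i=1$ for $m<i\le n$, and let $s$ be the geometric mean of $s_1,\dots,s_n$. Then $X_1=s^{-n}$. The function $v\mapsto\ln g(e^v)$ is strictly concave on $[0,\infty)$, since its derivative $\rho/[\rho-(\rho-1)e^{-v}]$ is strictly decreasing. Multiplying the inequalities (8) and applying Jensen's inequality gives

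$$1/Y_1\le\prod_{i=1}^n g(s_i)\le g(s)^n.$$

Therefore $A\,\mathbb Ez^T-B\,\mathbb Ew^T\le AX_1-BY_1\le\Phi(s)$.

**(2)** Equality forces $s=s^*$, equality in Jensen's inequality, and equality in (8). So every $s_i$ equals $s^*>1$, and hence $m=n$. The states thus occupy the $n+1$ listed vertices, one each. Label them $q_1,\dots,q_{n+1}$ accordingly.

Equality in (8) means that $q_i$ moves only to states whose points lie on the line through vertices $i$ and $i+1$. No third vertex lies on that line. So $q_i$ stays put or moves to $q_{i+1}$, and the first coordinate of (7) shows that its holding probability satisfies (3) at $s^*$.

Finally, the initial state also sits at a maximizing vertex. Had we begun the list there, the same argument would have given it first coordinate $(s^*)^{-n}=X_1$. So it is $q_1$.

**(3)** Take $A=1$ and $B=\rho^n$ in part 1. Since $g(s)\le\rho s$, we have $\Phi\le0$. □

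### Proof of Theorem 4.1

Put

$$z=\delta,\quad w=\delta(1-\mu),\quad A=\pi_0u^H,\quad D=(1-\pi_0)u^L,\quad B=\frac{D\delta\mu}{1-w}.$$

Then $B<D\le A$. For any rule, let $T$ be the date at which it acts when it sees only $h$-signals. We claim that its payoff $W$ satisfies

$$W\le B+A\,\mathbb Ez^T-B\,\mathbb Ew^T. \tag{9}$$

Condition on the rule's randomization, so that $T$ is fixed. Histories in which the first $\ell$ arrives by date $T$ contribute at most

$$D\sum_{t=1}^T\delta^t(1-\mu)^{t-1}\mu=B(1-w^T).$$

The remaining history contributes $Az^T$ if the rule then takes $a^H$. It contributes $Dw^T\le Az^T$ if the rule takes $a^L$, and this inequality is strict for $1\le T<\infty$. Averaging proves (9). Equality holds if the rule takes $a^L$ at the first $\ell$ and otherwise takes $a^H$ at $T$. When $T\ge1$, equality holds only if the rule does so almost surely.

**(1)** The sequence $\psi(t)=Az^t-Bw^t$ tends to $0=\psi(\infty)$ and satisfies

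$$\psi(t+1)-\psi(t)=A(1-\delta)\delta^t(R_t-1).$$

So it is maximized at the least $t$ with $R_t\le1$. If $\delta\le\delta^b_K$, this $t$ is at most $K$. The automaton $M^{b,t}(0)$, or immediate $a^H$ when $t=0$, earns $B+\psi(t)$. By (9), no rule earns more.

**(2)** For an SFSA, $T$ is a hitting time of the chain of $h$-transitions, with $q_H$ and $q_L$ merged into one target. By (9) and Lemma 3.1 with $n=K$, every feasible SFSA earns at most $B+\sup_{s\ge1}\Phi(s)$.

The derivative $\Phi'(s)$ has the sign of $\rho B/A-[g(s)/s]^{K+1}$. The ratio $g(s)/s$ increases strictly from $1$ to $\rho$ on $[1,\infty)$, and equals $1/(1-\mu)$ at $s=1/z$. Since $R_K>1$ and $B<A$,

$$\frac1{(1-\mu)^{K+1}}<\frac{R_K}{(1-\mu)^{K+1}}=\frac{\rho B}{A}<\rho^{K+1}.$$

Thus $\Phi$ rises up to a unique maximizer $s^*\in(1/z,\infty)$ and then falls to zero. In particular $\Phi(s^*)>0$. Because $1<1/z<s^*$, equation (3) at $s^*$ defines some $\alpha\in(0,1)$. By (4), $M^{b,K}(\alpha)$ earns $B+\Phi(s^*)$, and so is optimal.

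Any optimal SFSA must give equality both in Lemma 3.1 and in (9). The first equality makes its $h$-transitions the $\alpha$-ladder of length $K$. The second makes that ladder end at $q_H$. It also sends every updating state to $q_L$ after $\ell$, since each of them can be occupied when the first $\ell$ arrives. This proves uniqueness.

Finally, $\Phi'(s^*)=0$ says that

$$\frac{\lambda}{1-\mu}=\frac{g(s^*)}{s^*}=\frac{1/w-\alpha}{1/z-\alpha}.$$

Hence $1-w\alpha=\lambda(1-z\alpha)$, which is (5). □

### Proof of Lemma 5.1

Say that a state $q$ *fits* the integer $i$ if $V_q(p_i)=V^*(p_i)$. We use three facts.

(a) By Lemma 2.1, $q_H$ fits exactly the integers $i\ge N$, and $q_L$ exactly the integers $i\le0$. An updating state can fit only integers in $[0,N]$.

(b) If an updating state $q$ fits $i$, each possible successor after $h$ fits $i+m_h$, and each possible successor after $\ell$ fits $i-m_\ell$. Otherwise (1) and (2) would give $V_q(p_i)<C(p_i)$.

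(c) In an interval of at least $m_h+m_\ell$ integers, the steps $+m_h$ and $-m_\ell$ lead from any point to any other without leaving the interval. Indeed, within a window of exactly $m_h+m_\ell$ consecutive integers, the available step is addition of $m_h$ modulo $m_h+m_\ell$. This is a single cycle by coprimality, and consecutive windows overlap.

For $d\ge0$, let $J_d=\{i\in\mathbb Z:-d<i<N\}$. This interval has at least $m_h+m_\ell$ elements. By (a), no action state fits both $i$ and $i+d$ when $i\in J_d$. So (b) and (c) give the following:

> If some state fits both $i$ and $i+d$ for one $i\in J_d$, then for every $i\in J_d$ some updating state does.

Suppose an updating state fits $i$ and $i+d$ with $d\ge1$. Then $i\in J_d$ by (a). If $d\ge2$, some updating state fits $N-1+d>N$, contrary to (a). If $d=1$, each of the $N$ pairs $\{i,i+1\}$ with $0\le i<N$ is fitted by an updating state. There are only $N-1$ such states, so one of them fits two pairs, and we are back in the case $d\ge2$. Hence each updating state fits at most one integer.

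Now take $d=0$. The initial state fits $k\in J_0$, so each of $1,\dots,N-1$ is fitted by an updating state. This uses up all the updating states. Every integer is therefore fitted by exactly one state, and (b) forces the transitions to be those of $M^*$. □

### Proof of Theorem 5.1

Let $M$ be any SFSA with at most $K$ updating states, and define $T$ and $\Delta$ as in (6). In each part we show that $W(M^*)>W(M)$ unless $T=\infty$ almost surely.

**(1)** *Early disagreement is costly.* With no tie, the optimal decision in (1) is unique at every $p_i$. Let $2\gamma>0$ be the least amount by which it beats another decision, over $i\in I$. Then $\Delta\ge2\gamma$ in the benchmark.

Now move each signal probability by at most $\epsilon$. Couple the old and new signals so that they differ at each date with probability at most $\epsilon$. A first difference at date $t$ changes the payoff by at most $\delta^t\bar u$. So each $V_q(\theta)$, in any automaton, changes by at most $\bar u\epsilon/(1-\delta)$.

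The posterior after $t$ signals changes by $O(t\epsilon)$, as its log-odds do, and each $V_q(\pi)$ has slope at most $\bar u$ in absolute value. Hence there is $\eta>0$, depending only on the benchmark, such that

$$\Delta\ge\gamma\quad\text{whenever }(T+1)\epsilon\le\eta. \tag{10}$$

In all cases $\Delta\ge-\bar u$.

*Late disagreement carries little weight.* Given $\theta$, the pair of states of $M$ and $M^*$ is a Markov chain. Merge the disagreeing pairs into a target, and merge $(q_H,q_H)$ and $(q_L,q_L)$ into one absorbing state. At most $K(N-1)+1\le KN$ states remain besides the target.

Apply part 3 of Lemma 3.1 with $w=\delta$ and $z=\delta^{1/2}$, so that $\rho=1+\delta^{-1/2}$, and average over $\theta$. For every integer $j\ge1$,

$$\mathbb E[\delta^T;\ T\ge jK]\ \le\ \delta^{jK/2}\,\mathbb E\delta^{T/2}\ \le\ (\delta^{j/2}\rho^N)^K\,\mathbb E\delta^T. \tag{11}$$

Fix $j$ so that $\beta=\delta^{j/2}\rho^N<\gamma/(\gamma+\bar u)$, and set $\kappa=\eta/j$. If $\epsilon\le\kappa/K$, then (10) applies whenever $T<jK$. By (6) and (11),

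$$W(M^*)-W(M)\ \ge\ \gamma\,\mathbb E\delta^T-(\gamma+\bar u)\,\mathbb E[\delta^T;\ T\ge jK]\ \ge\ [\gamma-(\gamma+\bar u)\beta]\,\mathbb E\delta^T.$$

This is positive unless $T=\infty$ almost surely.

**(2)** Suppose the claim fails. Then there are discount factors $\delta_n\to\delta$ and automata $M_n$ such that, at $\delta_n$, we have $W(M_n)\ge W(M^*)$ and $\Pr(T<\infty)>0$. By adding unreachable states, we may assume that each $M_n$ has exactly $N-1$ updating states.

Pass to a subsequence with a common initial state and convergent transition probabilities. By continuity, the limit automaton attains $V^*(\pi_0)$ in the benchmark. By Lemma 5.1, after relabelling it is $M^*$, and

$$V_q(p_i)<V_{q(i)}(p_i)\qquad\text{for all } i\in I \text{ and } q\ne q(i).$$

These are finitely many strict inequalities. So for large $n$ they still hold at $\delta_n$, with the left side computed in $M_n$ and the right side in $M^*$.

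At a disagreement, the posterior is some $p_i$ with $i\in I$, the counter is in $q(i)$, and $M_n$ is in a different state. Hence $\Delta>0$ on $\{T<\infty\}$, and (6) gives $W(M^*)>W(M_n)$. This is a contradiction.

Finally, every finite signal history has positive probability in all the environments considered. So an SFSA that almost surely agrees with $M^*$ in one of them also does so in the benchmark, where it attains $V^*(\pi_0)$. If $K=N-1\ge m_h+m_\ell$, Lemma 5.1 shows that it is $M^*$ up to relabelling. □
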